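# A Sharp Risk–Variance Trade-off for Variants of AIC with BIC-Type Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawakubo, Kubokawa and Srivastava obtained a consistent variable selection criterion from an exactly unbiased estimate of the Kullback–Leibler risk of a predictive density. That risk grows like $(p/2)\log n$, and we determine how far it can be reduced. The setting is all-subsets selection in normal linear regression with unknown variance and a fixed number $p$ of well-conditioned regressors, the empty model being scored by the corrected AIC. Suppose that the penalty has variance at most $n^{v+o(1)}$. Suppose also that, outside events of superpolynomially small probability, the criterion errs only by adding variables that are significant at a level of about $n^{-a}$, as the BIC does with $a=1/2$. Then the infimum of the coefficient of $\log n$ in the worst-case risk is $(\sqrt a-\sqrt{2\delta v}/\pi)_+^2$. Here $\delta=0$ for exactly unbiased criteria with normal predictive densities, $\delta=1/2$ for all exactly unbiased criteria, and $\delta=1$ for asymptotically unbiased criteria. If only an error probability of $n^{-a+o(1)}$ is required, the infimum is $(a-v)_+$ in the first case, and in all three cases it vanishes exactly when $v\ge a$.

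## 1 Introduction

The AIC (Akaike, 1974) and its corrected version (Sugiura, 1978; Hurvich and Tsai, 1989) estimate the Kullback–Leibler (KL) risk of a plug-in predictive density. In regression with finitely many candidate models, they overfit with a probability that does not tend to zero. The BIC (Schwarz, 1978) is consistent (Nishii, 1984), but its usual derivation does not involve a risk estimate.

Kawakubo, Kubokawa and Srivastava (2015), hereafter KKS, showed that one criterion can have both properties. They took the Bayesian marginal likelihood as the predictive density, estimated its frequentist KL risk without bias, and proved that the resulting criterion is consistent. However, in a correct model with $p_j$ variables their density has risk $(p_j/2)\log n+O(1)$, whereas the plug-in density has bounded risk. It is natural to ask whether this loss is necessary.

We show that the answer depends on the variance of the penalty. We work in normal linear regression with a fixed number $p$ of well-conditioned regressors, and treat the empty model as KKS do. All other predictive densities and criteria are arbitrary. Let $r\log n$ be the worst-case risk, and let the variance of the penalty be at most $n^{v+o(1)}$. We require that the criterion err only by adding variables that are significant at a level of about $n^{-a}$. Precise definitions are given in Section 2.2. For exactly unbiased criteria, the boundary of the attainable region is

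$$\sqrt r+\frac{\sqrt v}{\pi}=\sqrt a .$$

The constant $1/\pi$ becomes $0$ if the predictive densities must be normal, and $\sqrt2/\pi$ if asymptotic unbiasedness suffices.

There are three consequences at the level $a=1/2$ of the KKS criterion. First, its risk can be reduced from $(p/2)\log n$ to $(1/2)\log n$ within the empirical Bayes framework of KKS. Second, the coefficient $1/2$ cannot be improved unless the variance of the penalty grows like a power of $n$. Third, bounded risk is compatible with exact unbiasedness and this form of consistency, and the critical variance is $n^{\pi^2/2}$. We also treat the weaker requirement that only the error probability be small.

Section 2 formulates the problem and discusses earlier work. Section 3 constructs the criteria and states the theorems. Section 4 gives numerical values, and Section 5 concludes. The proofs are in the appendices.

## 2 General Framework

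### 2.1 Conventional information criteria

Let $y\sim\mathcal N_n(X\beta,\sigma^2I_n)$ have density $f(y|\omega)$, where $\omega=(\beta,\sigma^2)$ is unknown. Throughout, we assume the following.

**(A)** The number $p\ge1$ of columns of $X$ is fixed, and the eigenvalues of $X^tX/n$ stay in a compact subset of $(0,\infty)$.

The candidate models are all subsets $j$ of $j_F=\{1,\dots,p\}$, and the true model is $j_*=\{i:\beta_i\ne0\}$. Model $j$ has $p_j$ variables, design matrix $X_j$ and projection matrix $H_j$. Its parameter space is $\Omega_j=\{\omega:\beta_i=0\text{ for }i\notin j\}$, and we put $\Omega_j^1=\{\omega\in\Omega_j:\|\beta\|\le\sigma\}$. We write

$$\ell=\log n,\qquad S_j=y^t(I_n-H_j)y,\qquad \hat\sigma_j^2=S_j/n,\qquad F_{k,j}=\frac{S_k-S_j}{\hat\sigma_j^2}\quad(k\subseteq j).$$

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is always large. An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$.

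Let $\tilde y$ be an independent copy of $y$. A predictive density $\hat f(\tilde y;y)$ is a probability density in $\tilde y$. Its KL risk and its information are

$$R(\omega;\hat f)=E_\omega\log\frac{f(\tilde y|\omega)}{\hat f(\tilde y;y)},\qquad I(\omega;\hat f)=E_\omega[-2\log\hat f(\tilde y;y)]=2R(\omega;\hat f)+n\log(2\pi\sigma^2)+n .$$

The *penalty* $\Pi_j$ of a criterion $\mathrm{IC}_j(y)$ is defined by

$$\mathrm{IC}_j=n\log(2\pi\hat\sigma_j^2)+n+\Pi_j .$$

The following two criteria are exactly unbiased for $I(\omega;\hat f_j)$ on $\Omega_j$.

(Corrected AIC) The density $\hat f_j$ is the plug-in density $\mathcal N(H_jy,\hat\sigma_j^2I_n)$, and $\Pi_j=2n(p_j+1)/(n-p_j-2)$.

(KKS) The density $\hat f_j$ is $\mathcal N(0,\hat\sigma_j^2(I_n+X_jW_jX_j^t))$ for a fixed positive definite $W_j$. With $\hat\beta_j$ the least squares estimator, their criterion $\mathrm{IC}_{\pi,1}$ has

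$$\Pi_j=\log|W_jX_j^tX_j+I|+\frac{\hat\beta_j^t\{W_j+(X_j^tX_j)^{-1}\}^{-1}\hat\beta_j}{\hat\sigma_j^2}+\frac{2n}{n-p_j-2}.\tag{1}$$

### 2.2 Proposed approach

A *system* is a sequence, indexed by $n$, of families $(\hat f_j,\mathrm{IC}_j)_{j\subseteq j_F}$ of predictive densities and criteria. For the empty model, we always take the pair on which the two examples above agree: $\hat f_\emptyset=\mathcal N(0,\hat\sigma_\emptyset^2I_n)$ and $\Pi_\emptyset=2n/(n-2)$. We consider three classes of systems.

- $\mathcal C_1$: for each $j$, $E_\omega\mathrm{IC}_j-I(\omega;\hat f_j)\to0$ uniformly on $\Omega_j^1$.
- $\mathcal C_{1/2}$: for each $j$, $E_\omega\mathrm{IC}_j=I(\omega;\hat f_j)$ on $\Omega_j^1$.
- $\mathcal C_0$: the system is in $\mathcal C_{1/2}$, and every $\hat f_j(\cdot\,;y)$ is a normal density, whose mean and covariance matrix may depend on $y$ in any way.

Thus, $\mathcal C_0$ allows marginal likelihoods of normal priors with arbitrarily estimated hyperparameters. The *risk coefficient* of a system is

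$$r=\limsup_{n\to\infty}\ \frac1{\log n}\max_j\sup_{\omega\in\Omega_j^1}R(\omega;\hat f_j).$$

Let $\hat\jmath$ minimize $\mathrm{IC}_j$. For $v\ge0$ and $a>0$, we introduce the following conditions.

**(V$_v$)** $\max_j\sup_{\omega\in\Omega_j^1}\mathrm{Var}_\omega(\Pi_j)\le n^{v+o(1)}$.

**(S$_a$)** For each fixed $\omega$ and each $b<a$, the following holds with overwhelming probability: if $j\ne j_*$ and $\mathrm{IC}_j\le\mathrm{IC}_{j_*}$, then $j\supsetneq j_*$ and $F_{j_*,j}>2b\log n$.

**(W$_a$)** For each fixed $\omega$, $\Pr_\omega(\hat\jmath\ne j_*)\le n^{-a+o(1)}$.

Condition (S$_a$) is what we call BIC-type consistency. It holds for the penalty $2ap_j\log n$. It implies (W$_a$), because

$$\Pr{}_\omega(F_{j_*,j}>2b\ell)\le n^{-b+o(1)}\qquad(j\supsetneq j_*).\tag{2}$$

By (1), the KKS system belongs to $\mathcal C_0$, satisfies (V$_0$) and (S$_{1/2}$), and has $r=p/2$. We use $\Omega_j^1$ in the definitions because the risk of that system is unbounded on $\Omega_j$. For our own constructions, the statements on bias, risk and variance hold on the whole of $\Omega_j$.

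### 2.3 Other results on consistency and prediction

Yang (2005) proved that estimation after consistent model selection cannot attain the minimax rate. Van der Pas and Grünwald (2018) gave a consistent procedure that loses only a factor $\log\log n$. These results concern the risk *after* selection. We study the risks that the criterion estimates, namely those of the individual densities $\hat f_j$. When $v=0$, our lower bound rests on the same local alternatives as Yang's argument. When $v>0$, that bound can fail.

Ray and Lindsay (2008, Section 2.4) remark that the risk at the actual sample size cannot be estimated well enough to choose consistently between two correct models. They obtain the BIC by estimating the risk at sample size $n/(\log n-1)$. Shao (1993) similarly makes cross-validation consistent by using a small training sample. Our theorems say when such an inflation of the risk is necessary, and by how much.

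Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) give general change-of-measure inequalities for constrained estimation. We use an elementary inequality of that kind for one bound in Theorem 2. The sharp constants come from the Wiener–Hopf factorization of prediction theory (Wiener, 1949; Dym and McKean, 1976). The role of the pooled mean of $y$ and $\tilde y$ in the KL risk is known from Komaki (2001) and George, Liang and Xu (2006). We know of no earlier result that relates the variance of a consistent criterion to the risk it estimates.

KKS also derive a criterion from the residual likelihood; see Leng (2007) for a discussion of such criteria. The residual likelihood is not a probability density on $\mathbb R^n$, so that criterion lies outside our framework.

## 3 Results for Linear Regression Models

### 3.1 Criteria

Fix $j\ne\emptyset$. Let $z\in\mathbb R^{p_j}$ be the coordinates of $H_jy$ in an orthonormal basis of the column space of $X_j$, and let $t=z/\hat\sigma_j$. For $k\subsetneq j$, let $t_k$ be the projection of $t$ on the subspace $L_k$ that corresponds to $H_j-H_k$. Then $\|t_k\|^2=F_{k,j}$.

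**[i] An empirical Bayes criterion.** Let $\psi:\mathbb R\to[0,1]$ be smooth, with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$. For $\rho\ge0$, put

$$A(t)=\frac12\Big\{n^{-2\rho/p_j}+\prod_{k\subsetneq j}\psi(\|t_k\|-\ell)\Big\},\qquad \hat f_j^0=\mathcal N\big(H_jy,\ \hat\sigma_j^2\{I_n+(A^{-1}-1)H_j\}\big).$$

This is the marginal likelihood of a $g$-prior (Zellner, 1986) with estimated hyperparameters. As in Martin, Mess and Walker (2017), the prior is centred at $\hat\beta_j$. It is diffuse when some submodel of $j$ fits the data.

**Proposition 1.** *On $\Omega_j$, we have $R(\omega;\hat f_j^0)\le\rho\ell+C$, and $I(\omega;\hat f_j^0)$ has an exactly unbiased estimator $\mathrm{IC}_j^0$. Its penalty satisfies $|\Pi_j^0+p_j\log A|\le C$. In particular, $-C\le\Pi_j^0\le2\rho\ell+C$, and*

$$\Pi_j^0\ge2\rho\ell-C\ \text{ if }\min_{k\subsetneq j}F_{k,j}\le\ell^2,\qquad \Pi_j^0\le C\ \text{ if }\min_{k\subsetneq j}F_{k,j}\ge(\ell+1)^2 .$$

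**[ii] An additional penalty with negligible mean.** Let $\phi_s$ be the $\mathcal N(0,s)$ density, and write $P_sg=\phi_s*g$. For functions, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$. Fix $a,v>0$ and $\gamma,\varepsilon\in(0,1)$, and put

$$T=\sqrt{2a\ell},\qquad d=(1-\varepsilon)\frac2\pi\sqrt{\gamma v\ell}.$$

Lemma 1(ii) in Appendix A, with $\lambda=v\ell/2$, gives a real function $g$ such that

$$g=1_{[-d,0]}\ \text{ on }(-\infty,0),\qquad \|P_\gamma g\|\le n^{-c},\qquad \|g\|\le n^{v/2-c}.\tag{3}$$

Thus, after smoothing, the values of $g$ on the positive half-line cancel its values on $[-d,0]$. Let $g_1=\kappa_0*g$, where $\kappa_0$ is a fixed smooth probability density supported in $[0,1]$. Then $g_1\ge0$ on $(-\infty,0]$, and $g_1=1$ on $[1-d,0]$.

For each $k\subsetneq j$, choose a set $\mathcal U_k$ of at most $C$ unit vectors in $L_k$ such that $\max_{u\in\mathcal U_k}u^tt\ge(1-\varepsilon)\|t_k\|$ for all $t$. Define

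$$B_j=\ell^2\sum_{k\subsetneq j}\sum_{u\in\mathcal U_k}e^{-\|t_k\|^2/\ell}\,g_1(u^tt-T),\qquad \chi_j=1\{F_{j,j_F}\le\ell^2\}.\tag{4}$$

**Proposition 2.** *We have $|B_j|\le n^{v/2}$ and $\sup_{\Omega_j}|E_\omega(\chi_jB_j)|\to0$. If $\gamma<1/2$, there is a statistic $h_j(y,\tilde y)$ such that $\sup|h_j|\to0$ and $E_\omega h_j=E_\omega(\chi_jB_j)$ on $\Omega_j$.*

By the first assertion, the pair

$$\hat f_j=\hat f_j^0,\qquad \mathrm{IC}_j=\mathrm{IC}_j^0+\chi_jB_j\tag{5}$$

is asymptotically unbiased. If $\gamma<1/2$, put $Z_j(y)=\int\hat f_j^0e^{-h_j/2}\,d\tilde y$ and

$$\hat f_j=\hat f_j^0\,e^{-h_j/2}/Z_j,\qquad \mathrm{IC}_j=\mathrm{IC}_j^0+\chi_jB_j+2\log Z_j.\tag{6}$$

This pair is exactly unbiased, because $-2\log\hat f_j=-2\log\hat f_j^0+h_j+2\log Z_j$. Moreover, $\log Z_j\to0$ and $\hat f_j/\hat f_j^0\to1$, both uniformly.

### 3.2 Consistency and optimality of the criteria

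For $\delta\in\{0,1/2,1\}$, let $r_\delta(a,v)$ be the infimum of the risk coefficient over the systems in $\mathcal C_\delta$ that satisfy (V$_v$) and (S$_a$). Define $\bar r_\delta(a,v)$ in the same way, with (W$_a$) in place of (S$_a$).

**Theorem 1.** *Under (A), for all $a>0$, $v\ge0$ and $\delta\in\{0,1/2,1\}$,*

$$r_\delta(a,v)=\Big(\sqrt a-\frac{\sqrt{2\delta v}}{\pi}\Big)_+^2 .$$

*The value $a$ is attained in $\mathcal C_0$, with $v=0$, by the system of Proposition 1 with $\rho=a$.*

Beyond the value of $v$ at which $r_\delta$ vanishes, one can use essentially the same predictive density as the AIC.

**Proposition 3.** *Assume (A). If $v>\pi^2a$, some system in $\mathcal C_{1/2}$ satisfies (V$_v$) and (S$_a$), and the ratios of its densities to the plug-in densities tend to $1$ uniformly in $(y,\tilde y)$. If $v>\pi^2a/2$, some system in $\mathcal C_1$ satisfies (V$_v$) and (S$_a$) with the plug-in densities themselves. In both cases the risk is bounded.*

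Condition (W$_a$) allows a criterion to overfit occasionally on samples that show no evidence for the extra variables. This lowers the critical variance.

**Theorem 2.** *Under (A), for all $a>0$ and $v\ge0$, we have $\bar r_0(a,v)=(a-v)_+$. For $\delta\in\{1/2,1\}$, we have $\bar r_\delta(a,v)=0$ if $v\ge a$, while for $v<a$,*

$$\max\Big\{\frac{a-v}2,\ \Big(\sqrt{a-v}-\frac{\sqrt{2\delta v}}\pi\Big)_+^2\Big\}\le\bar r_\delta(a,v)\le\min\{a-v,\ r_\delta(a,v)\}.$$

*In particular, $\bar r_\delta(a,v)=a-(2/\pi)\sqrt{2\delta av}+O(v)$ as $v\downarrow0$.*

Theorems 1 and 2 and Proposition 3 are proved in Appendix B.

**Remark 1.** The factor $\chi_j$ serves only to keep $B_j$ from favouring an underfitted model. Such a model loses an amount of order $n$ in the likelihood term, so $\chi_j$ can be omitted when $v<2$. The criterion (6) is then a function of the complete sufficient statistic $(H_jy,S_j)$. Hence it is the minimum variance unbiased estimator of $I(\omega;\hat f_j)$.

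## 4 Numerical Values

The table evaluates the formulas at $a=1/2$. The KKS system has $v=0$ and $r=p/2$.

| $v$ | $0$ | $0.1$ | $0.5$ | $1$ | $\pi^2/4$ | $\pi^2/2$ |
|---|---|---|---|---|---|---|
| $r_0$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 |
| $r_{1/2}$ | 0.5 | 0.368 | 0.232 | 0.151 | 0.043 | 0 |
| $r_1$ | 0.5 | 0.319 | 0.151 | 0.066 | 0 | 0 |
| $\bar r_0$ | 0.5 | 0.4 | 0 | 0 | 0 | 0 |

At $v=0.1$, the exact criterion (6) beats every exact criterion with normal densities, even if the latter needs to satisfy only (W$_{1/2}$).

## 5 Concluding Remarks

We have found the smallest risk coefficient compatible with unbiasedness, BIC-type consistency and a given variance of the penalty, for normal regression with a fixed number of variables. The criteria (5) and (6) show that the bounds are sharp, but we do not recommend them for data analysis. Among criteria with subpolynomial variance, that of Proposition 1 has the optimal coefficient.

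Theorem 2 does not determine $\bar r_{1/2}(a,v)$ or $\bar r_1(a,v)$ for $0<v<a$. It gives the point at which they vanish and their leading behaviour as $v\downarrow0$. Their exact values remain open, as does the case of growing $p$.

## Appendix A. Derivations of the Criteria

We begin with a lemma on Gaussian smoothing. Part (i) is used for the lower bounds, and part (ii) for the constructions.

**Lemma 1.** *Let $\gamma,\lambda>0$, and put $d_0=(2/\pi)\sqrt{2\gamma\lambda}$ and $N(g)^2=\|P_\gamma g\|^2+e^{-2\lambda}\|g\|^2$.*

*(i) If $g\in L^2$ vanishes on $(-\infty,0)$, then for every $\alpha>0$,*

$$\|e^{-\alpha x}P_\gamma g\|\le e^{d_0\alpha+\gamma\alpha^2/2}N(g).$$

*(ii) If $0<d<d_0$, there is a real $g\in L^2$ that equals $1_{[-d,0]}$ on $(-\infty,0)$ and satisfies*

$$N(g)\le\sqrt{2d}\,e^{-(d_0-d)^2/(2\gamma)}.$$

*Proof.* Let $q(\xi)=\min(\gamma\xi^2/2,\lambda)$. Direct integration gives $\pi^{-1}\int q(u)u^{-2}du=d_0$. Let $O$ be the outer function on the right half-plane with

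$$\log|O(\alpha+i\xi)|=\frac\alpha\pi\int\frac{q(\xi+u)}{\alpha^2+u^2}\,du .$$

We first show that

$$d_0\alpha-\gamma\alpha^2/2\le\log|O(\alpha+i\xi)|\le d_0\alpha+\gamma\xi^2/2.\tag{7}$$

The upper bound follows from $\{q(\xi+u)+q(\xi-u)\}/2\le\gamma\xi^2/2+q(u)$. For the lower bound, note that $\lambda-q$ and the Poisson kernel are nonnegative, even, and nonincreasing on $[0,\infty)$. Their convolution is therefore largest at $\xi=0$. At that point,

$$\log|O(\alpha)|=d_0\alpha-\frac{\alpha^3}\pi\int\frac{q(u)\,du}{u^2(\alpha^2+u^2)}\ge d_0\alpha-\gamma\alpha^2/2 .$$

Both $O$ and $1/O$ are bounded and holomorphic. Their boundary values define mutually inverse Fourier multipliers $\mathcal O$ and $\mathcal O^{-1}$ on $L^2$. By the Paley–Wiener theorem, these preserve $L^2[x_0,\infty)$ for every $x_0$, and on that space they multiply the Laplace transform $\int g(x)e^{-sx}dx$ by $O(s)^{\pm1}$. Since $|O(i\xi)|=e^{q(\xi)}$, Plancherel's theorem gives

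$$\|\mathcal O^{-1}g\|\le N(g)\le\sqrt2\,\|\mathcal O^{-1}g\|.\tag{8}$$

(i) The Laplace transform of $P_\gamma g$ is that of $\mathcal O^{-1}g$ multiplied by $e^{\gamma s^2/2}O(s)$. On the line $\operatorname{Re}s=\alpha$, this factor has modulus at most $e^{d_0\alpha+\gamma\alpha^2/2}$, by (7). The claim follows from Plancherel's theorem and $\|e^{-\alpha x}\mathcal O^{-1}g\|\le\|\mathcal O^{-1}g\|\le N(g)$.

(ii) Let $w=\mathcal O^{-1}1_{[-d,0]}$ and $g=\mathcal O(w1_{(-\infty,0)})$. Then $1_{[-d,0]}-g=\mathcal O(w1_{[0,\infty)})$ vanishes on $(-\infty,0)$. By (8) and (7),

$$N(g)\le\sqrt2\,\|e^{-\alpha x}w\|\le\sqrt2\,e^{-d_0\alpha+\gamma\alpha^2/2}\|e^{-\alpha x}1_{[-d,0]}\|\le\sqrt{2d}\,e^{-(d_0-d)\alpha+\gamma\alpha^2/2}.$$

Take $\alpha=(d_0-d)/\gamma$, and replace $g$ by its real part. $\square$

In the rest of this appendix, $\omega\in\Omega_j$, $S=S_j$ and $\nu=n-p_j$. Let $\tilde z$ and $\tilde S$ be the versions of $z$ and $S$ computed from $\tilde y$. The variables $z,S,\tilde z,\tilde S,\chi_j$ are independent, since $\chi_j$ depends only on the direction of $(I_n-H_j)y$.

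### A.1 Proof of Proposition 1

We have

$$-2\log\hat f_j^0=n\log(2\pi\hat\sigma_j^2)-p_j\log A+\{\tilde S+A\|\tilde z-z\|^2\}/\hat\sigma_j^2,$$

and $E(\tilde S/\hat\sigma_j^2)=n+2n/(\nu-2)$. The function $A$ and its first two derivatives are bounded uniformly in $n$. Two applications of the identity of Stein (1981), conditionally on $S$, give

$$E\big[A\|\tilde z-z\|^2/\hat\sigma_j^2\big]=\sigma^2E[2np_jA/S]+\sigma^4E[n^2(\Delta A)(t)/S^2],$$

where $\Delta$ is the Laplacian. For a function $w(z,S)$, define

$$\mathcal Iw(z,S)=\frac12\int_0^S(u/S)^{\nu/2-1}w(z,u)\,du .$$

Because $S\sim\sigma^2\chi^2_\nu$, Fubini's theorem gives $E[\mathcal Iw]=\sigma^2E[w]$. If $|w|\le MS^{-m}$ and $\nu>2m$, then $|\mathcal Iw|\le MS^{1-m}/(\nu-2m)$. Hence the penalty

$$\Pi_j^0=-p_j\log A+\frac{2n}{\nu-2}+\mathcal I(2np_jA/S)+\mathcal I^2(n^2\Delta A/S^2)$$

gives an exactly unbiased criterion, and its last three terms are bounded by a constant. The risk bound follows from $-p_j\log A\le2\rho\ell+C$ and $E\log(\hat\sigma_j^2/\sigma^2)\le0$. $\square$

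### A.2 Proof of Proposition 2

Write $g_1(x)=(2\pi)^{-1}\int e^{i\tau x}\hat g(\tau)\hat\kappa_0(\tau)\,d\tau$. Also write $e^{-\|t_k\|^2/\ell}=Ee^{i\zeta_k^tt}$, where $\zeta_k$ is a centred normal vector in $L_k$ with variance $2/\ell$ in each direction. Substituting in (4), we obtain $B_j=\int e^{i\xi^tt}d\mu(\xi)$ for a complex measure $\mu$. For every $w\ge0$, this measure satisfies

$$\int w\,d|\mu|\le\ell^2\sum_{k,u}\int|\hat g(\tau)\hat\kappa_0(\tau)|\,Ew(\tau u+\zeta_k)\,d\tau .$$

The function $\hat\kappa_0$ decreases rapidly. The Cauchy–Schwarz inequality and (3) therefore give, for each fixed $M\ge0$ and all large $n$,

$$\int(1+\|\xi\|)^Md|\mu|\le C\ell^2\|g\|\le n^{v/2}.\tag{9}$$

In particular, $|B_j|\le n^{v/2}$. For fixed $\gamma'>\gamma$, we have

$$Ee^{-\gamma'\|\tau u+\zeta_k\|^2/2}\le\exp\Big\{-\frac{\gamma'\tau^2}{2(1+2\gamma'/\ell)}\Big\}\le e^{-\gamma\tau^2/2}.$$

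The same argument now gives

$$\int e^{-\gamma'\|\xi\|^2/2}d|\mu|\le C\ell^2\|P_\gamma g\|\to0.\tag{10}$$

Take $\gamma'\in(\gamma,1)$. We have $|E(e^{i\xi^tt}\mid S)|=\exp\{-\|\xi\|^2\sigma^2/(2\hat\sigma_j^2)\}$. This is at most $e^{-\gamma'\|\xi\|^2/2}$ outside an event whose probability is exponentially small and does not depend on $\omega$. Thus, (9) and (10) prove the first assertion.

Now suppose that $\gamma<\gamma'<1/2$. Put

$$\bar z=(z+\tilde z)/2,\qquad Q=\tilde S+\|z-\tilde z\|^2/2\sim\sigma^2\chi^2_n .$$

The statistic $(\bar z,S+Q)$ is sufficient for $\Omega_j$ in the pooled sample. Hence $h_j=E(\chi_jB_j\mid\bar z,S+Q)$ does not depend on $\omega$, and it has the required mean. To bound it, write

$$t=\bar z/\hat\sigma_j+\sqrt{nQ/(2S)}\;\Theta .$$

Here $\Theta$ consists of $p_j$ coordinates of a uniform point on the unit sphere of $\mathbb R^n$, and $\bar z,S,Q,\Theta,\chi_j$ are independent.

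The characteristic function of one such coordinate is

$$\Gamma(n/2)(2/x)^{n/2-1}J_{n/2-1}(x)=\prod_m(1-x^2/x_m^2),$$

where the positive zeros $x_m$ of the Bessel function $J_{n/2-1}$ all exceed $n/2-1$ (Watson, 1944, Sections 15.3 and 15.41). Comparing the coefficients of $x^2$ gives $\sum x_m^{-2}=1/(2n)$. Thus, the product lies in $[0,e^{-x^2/(2n)}]$ for $|x|\le n/2-1$. Consequently, if $2\gamma'\le Q/S\le2$ and $\|\xi\|\le n^{1/4}$, then

$$|E(e^{i\xi^tt}\mid\bar z,S,Q)|\le e^{-\|\xi\|^2Q/(4S)}\le e^{-\gamma'\|\xi\|^2/2}.$$

The ratio $Q/S$ is independent of $(\bar z,S+Q)$, and it falls outside $[2\gamma',2]$ with exponentially small probability. Therefore, a version of $h_j$ satisfies

$$|h_j|\le\int e^{-\gamma'\|\xi\|^2/2}d|\mu|+|\mu|\{\|\xi\|>n^{1/4}\}+n^{v/2}e^{-cn}$$

everywhere. The right side tends to zero by (10), and by (9) with $M>2v$. $\square$

## Appendix B. Proofs of Theorems 1 and 2 and Proposition 3

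### B.1 Upper bounds

Fix $\omega$, and let $j\supseteq j_*$ and $k\subseteq j$. Then $(S_k-S_j)/\sigma^2$ is a chi-square variable with at most $p$ degrees of freedom. Its noncentrality is zero if $k\supseteq j_*$, and is at least $cn$ otherwise, by (A). Also, $\hat\sigma_j^2$ concentrates at $\sigma^2$. Hence, with overwhelming probability, all such pairs satisfy

$$F_{k,j}\le\ell^2\ \text{ if }k\supseteq j_*,\qquad F_{k,j}\ge cn\ \text{ if }k\not\supseteq j_*.\tag{11}$$

We work on this event. There, $\chi_j=1$ exactly when $j\supseteq j_*$. For $j\supseteq j_*$, the terms of (4) with $k\not\supseteq j_*$ are $o(1)$, because of the factor $e^{-\|t_k\|^2/\ell}$.

In each of the systems below, it follows that $\Pi_{j_*}\le C$, and that $\Pi_j\ge-C$ for $j\not\supseteq j_*$. For such $j$, (11) with the full model gives $n\log(S_j/S_{j_*})\ge cn$, so that $\mathrm{IC}_j>\mathrm{IC}_{j_*}$. It remains to consider $j\supsetneq j_*$, for which

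$$\mathrm{IC}_j-\mathrm{IC}_{j_*}\ge\Pi_j-F_{j_*,j}-C.\tag{12}$$

[Theorem 1 with $\delta=0$ or $v=0$]. Use Proposition 1 with $\rho=a$. Then $\Pi_j^0\ge2a\ell-C$ in (12), which proves (S$_a$). The penalty is $O(\ell)$ for all $y$, so (V$_0$) holds.

[Theorem 1 with $\delta>0$ and $v>0$]. Take $\gamma<\delta$. Use (5) if $\delta=1$ and (6) if $\delta=1/2$, with any $\rho$ such that

$$(1-\varepsilon)\sqrt\rho>\big(\sqrt a-(1-\varepsilon)\sqrt{2\gamma v}/\pi\big)_+.\tag{13}$$

By Propositions 1 and 2, the system is in $\mathcal C_\delta$, satisfies (V$_v$), and has $r\le\rho$.

Let $j\supsetneq j_*$, and suppose that $F_{j_*,j}=\|t_{j_*}\|^2\le T^2$. For $k\supseteq j_*$, we have $\|t_k\|\le T$, so the corresponding terms of (4) are nonnegative. Thus, $B_j\ge-o(1)$. There are two cases.

- If $(1-\varepsilon)\|t_{j_*}\|\ge T-d+1$, then $u^tt-T\in[1-d,0]$ for some $u\in\mathcal U_{j_*}$. Hence $B_j\ge e^{-2a}\ell^2-o(1)$.
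- Otherwise, (13) gives $F_{j_*,j}\le(2\rho-c)\ell$, while $\Pi_j\ge2\rho\ell-C$.

In both cases, the right side of (12) is positive. This proves (S$_a$). Letting $\gamma\uparrow\delta$ and $\varepsilon\downarrow0$ gives the upper bound in Theorem 1.

[Proposition 3]. If $2\delta v>\pi^2a$, we can choose $\gamma<\delta$ and $\varepsilon$ so that $d>T+1$. Then only the first of the two cases occurs, and it requires only that $\Pi_j^0$ be bounded. We may therefore take the plug-in density and the corrected AIC as $(\hat f_j^0,\mathrm{IC}_j^0)$ in (5) and (6).

[Theorem 2]. We have $\bar r_\delta\le r_\delta$ and $\bar r_\delta\le\bar r_0$. It suffices to prove that $\bar r_0\le a-v$ for $v\le a$. Use Proposition 1 with $\rho=a-v$. For a large constant $C_1$, define

$$\mathcal E_j=\{\chi_j=1,\text{ and }2\rho\ell-C_1\le F_{k,j}\le\ell^2\text{ for some }k\subsetneq j\}.$$

Let $\mathcal R$ be an event of probability $n^{-v}$ determined by the direction of $(I_n-H_{j_F})y$. It is independent of $\mathcal E_j$ under every $\omega$. Hence the penalty

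$$\Pi_j=\Pi_j^0+2\ell^2\,1_{\mathcal E_j}(1-n^v1_{\mathcal R})$$

gives an exactly unbiased criterion for $\hat f_j^0$, and (V$_v$) holds.

On the event (11), $\mathcal E_j$ occurs exactly when $j\supsetneq j_*$ and $F_{j_*,j}\ge2\rho\ell-C_1$. If $\mathcal E_j$ fails, the right side of (12) is positive by the choice of $C_1$. It is also positive if $\mathcal E_j$ occurs and $\mathcal R$ fails. By (2), the error probability is therefore at most $n^{-v}n^{-\rho+o(1)}=n^{-a+o(1)}$. $\square$

### B.2 A lemma on signs

The next lemma describes the part of an interval on which a lower bound for a function survives Gaussian smoothing.

**Lemma 2.** *Let $0<s<2$ and $v,b,r'>0$ satisfy $\sqrt{r'}+\sqrt{2sv}/\pi<\sqrt b$. Put $T=\sqrt{2b\ell}$ and $x_n=\sqrt{2r'\ell}$. Suppose that real measurable functions $G=G_n$ satisfy*

$$\|G\|_\infty\le n^{v/2+o(1)},\qquad \|P_sG\|_\infty\le n^{o(1)},\qquad G\ge-1\text{ on }[-T,T].$$

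*Then $P_2G(x_n)\ge-1-o(1)$.*

*Proof.* We use Lemma 1 with $\gamma=2s$ and $\lambda=v\ell/4$. By hypothesis, $\alpha=(T-x_n-d_0)/4$ is a positive multiple of $\sqrt\ell$. Hence $\epsilon_n=e^{-2\alpha^2}$ equals $n^{-c}$ for some $c>0$.

Let $w_0$ be the positive multiple of $\phi_{4-\gamma}(\cdot-x_n)$ for which $(P_\gamma w_0)^2=\phi_2(\cdot-x_n)$. Then

$$\|e^{\pm\alpha(x-x_n)}w_0\|=Ce^{(4-\gamma)\alpha^2/2}.$$

Let $g=g_++g_-$ be a real function in $L^2$, with $g_+$ supported in $[T,\infty)$ and $g_-$ in $(-\infty,-T]$. After translation and reflection, Lemma 1(i) gives

$$\|e^{\mp\alpha(x-x_n)}P_\gamma g_\pm\|\le e^{-4\alpha^2+\gamma\alpha^2/2}N(g_\pm).$$

By the Cauchy–Schwarz inequality,

$$|\langle P_\gamma g_\pm,w_0\rangle|\le C\epsilon_nN(g_\pm),\qquad |\langle P_\gamma g_+,P_\gamma g_-\rangle|\le\epsilon_n^2N(g_+)N(g_-).$$

The second bound implies that $N(g)^2\ge(1-\epsilon_n^2)\{N(g_+)^2+N(g_-)^2\}$. The first then gives

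$$|\langle P_\gamma g,w_0\rangle|\le C\epsilon_nN(g).$$

Apply the Riesz representation theorem to the pairs $(P_\gamma g,e^{-\lambda}g)$ in $L^2\oplus L^2$. There are real $m_1,m_2\in L^2$, with norms at most $C\epsilon_n$, such that

$$\langle P_\gamma g,w_0\rangle=\langle P_\gamma g,m_1\rangle+e^{-\lambda}\langle g,m_2\rangle$$

for all such $g$. Put $w=w_0-m_1$. Then $P_\gamma w=e^{-\lambda}m_2$ outside $[-T,T]$, and $\|P_\gamma w\|=1+o(1)$. Therefore,

$$\int G\,(P_\gamma w)^2\ge-\|P_\gamma w\|^2-\|G\|_\infty n^{-v/2}\|m_2\|^2=-1-o(1).\tag{14}$$

Next, $\phi_\gamma(x-u)\phi_\gamma(x-u')=\phi_{2\gamma}(u-u')\,\phi_s(x-(u+u')/2)$. With Young's inequality, this identity gives

$$\Big|\int G\,(P_\gamma w_1)(P_\gamma w_2)\Big|\le\|P_sG\|_\infty\|w_1\|\|w_2\|\qquad(w_1,w_2\in L^2).$$

Take $w_1=w_0-w$ and $w_2=w_0+w$. It follows that the left side of (14) differs from $\int G(P_\gamma w_0)^2=P_2G(x_n)$ by at most $n^{o(1)}\epsilon_n$, which tends to zero. $\square$

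### B.3 Lower bounds

Consider a system in $\mathcal C_\delta$ that satisfies (V$_v$) and has a finite risk coefficient $r$. The claimed bounds are continuous in $v$, so we may increase $v$ slightly and assume that $v>0$.

[Reduction to one dimension]. Take $j=\{1\}$, and let $e$ be the normalized first column of $X$. Let $\omega_\theta$ be given by $X\beta=\theta e$ and $\sigma=1$. Put $K=\ell^3$. By (A), $\omega_\theta\in\Omega_j^1$ for $|\theta|\le3K$. In this range, $R(\theta)=R(\omega_\theta;\hat f_j)$ satisfies $0\le R(\theta)\le(r+o(1))\ell$.

The statistic $z=e^ty\sim\mathcal N(\theta,1)$ is sufficient for $\theta$. With $I_0=n\log(2\pi)+n$, define

$$D=\mathrm{IC}_j-\mathrm{IC}_\emptyset,\qquad U(z)=E(\mathrm{IC}_j\mid z)-I_0,\qquad U_0(z)=E(\mathrm{IC}_\emptyset\mid z)-I_0,$$

and put $\bar D=U-U_0$. Since $S_\emptyset=z^2+S_j$ and $S_j\sim\chi^2_{n-1}$, we have $U_0(z)=z^2+O(1+z^4/n)$ for all $z$. Hence, uniformly for $|\theta|\le3K$,

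$$E_\theta D=P_1\bar D(\theta)=2R(\theta)-\theta^2+O(1),\qquad E_\theta D^2\le n^{v+o(1)}.\tag{15}$$

For the second bound, write $D=\Pi_j-\Pi_\emptyset-n\log(1+z^2/S_j)$. The last term has second moment $O(K^4)$, the mean of $D$ is $O(K^2)$, and (V$_v$) bounds the variance of $\Pi_j$.

Let $\kappa$ be the uniform density on $[-1,1]$. The three classes differ only in the following lemma.

**Lemma 3.** *Let $\eta=\delta$ if $\delta\in\{1/2,1\}$, and let $\eta\in(0,1)$ be arbitrary and fixed if $\delta=0$. Then $|\kappa*P_\eta\bar D(x)|\le CK^2$ for $|x|\le K$.*

*Proof.* The contribution of $U_0$ is $O(K^2)$, so it suffices to treat $U$. If $\delta=1$, the claim follows from $P_1U=2R+o(1)$.

Suppose that $\delta=1/2$. In the pooled sample, $\bar z=(z+\tilde z)/2\sim\mathcal N(\theta,1/2)$ is complete and sufficient for $|\theta|\le3K$. The statistics $\mathrm{IC}_j$ and $-2\log\hat f_j$ have the same mean, and hence the same conditional mean given $\bar z$. With $\Lambda_\theta=\log\{f(\tilde y|\omega_\theta)/\hat f_j(\tilde y;y)\}$, this says that

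$$P_{1/2}U(\bar z)=2E_\theta(\Lambda_\theta\mid\bar z)+(\bar z-\theta)^2-1/2 .$$

The negative part of $\Lambda_\theta$ is at most $e^{-\Lambda_\theta}$, which has mean $1$. Thus, $E_\theta|\Lambda_\theta|\le R(\theta)+2$, and $E_\theta|P_{1/2}U(\bar z)|\le2R(\theta)+5$. The claim follows because $\kappa\le C\phi_{1/2}$.

Suppose that $\delta=0$. For each $y$, the KL loss $L(\theta,y)$ of the normal density $\hat f_j(\cdot\,;y)$ is a nonnegative quadratic polynomial in $\theta$. The risk $R(\theta)$ is the integral of $L(\theta,y)\phi_1(z-\theta)$ with respect to $dz$ and the law of $y-ze$.

Apply Lagrange interpolation to $L(\cdot,y)$ at the nodes $x,x+1,x+2$ if $z\ge x$, and at $x,x-1,x-2$ if $z<x$. At each node $x+m$ that is used, $\phi_1(z-x)\le e^2\phi_1(z-x-m)$. Hence, for real $x$ and $\tau$,

$$|L(x+i\tau,y)\,\phi_1(z-x-i\tau)|\le C(1+\tau^2)e^{\tau^2/2}\sum_{m=-2}^2L(x+m,y)\,\phi_1(z-x-m).$$

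It follows that $R$ extends holomorphically to the strip $|x|<2K$, with $|R(x+i\tau)|\le C\ell(1+\tau^2)e^{\tau^2/2}$. The function $P_1U$ is also holomorphic there, and it equals $2R$ on the real axis. They therefore agree on the whole strip. Finally, $\int\phi_1(u-i\tau)\phi_{1-\eta}(\tau)\,d\tau=\phi_\eta(u)$, so Fubini's theorem gives

$$P_\eta U(x)=2\int R(x+i\tau)\,\phi_{1-\eta}(\tau)\,d\tau=O(\ell)\qquad(|x|<2K).\qquad\square$$

[Application of Lemma 2]. Fix $s\in(\delta,2)$, and take $\eta<s$ as in Lemma 3. Under (S$_a$), fix $b\in(0,a)$. Under (W$_a$), we may assume that $v<a$, and we fix $b\in(0,a-v)$. Define

$$D_K=(\kappa*\bar D)\,1_{[-K,K]},\qquad G(x)=e^{-x^2/K}D_K(x).$$

We verify the three conditions on $G$ in Lemma 2.

First, $\kappa\le C\phi_1$ and (15) give $\|G\|_\infty\le\|D_K\|_\infty\le n^{v/2+o(1)}$.

Second, for $|x|\le K/2$ and $|u|>K$, we have

$$\phi_\eta(u-x)\le C\phi_1(u-x)\le Ce^{-K^2/8}\{\phi_1(u-K)+\phi_1(u+K)\}.$$

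By (15), the effect of the truncation is therefore negligible:

$$P_\eta D_K=\kappa*P_\eta\bar D+o(1),\qquad P_1D_K=\kappa*P_1\bar D+o(1)\qquad\text{on }[-K/2,K/2].\tag{16}$$

Completing the square gives, for any $m>0$,

$$P_mG(x)=\sqrt{c_m}\,e^{-c_mx^2/K}(P_{c_mm}D_K)(c_mx),\qquad c_m=(1+2m/K)^{-1}.\tag{17}$$

Take $m=s$, and write $P_{c_ss}=P_{c_ss-\eta}P_\eta$. For $|x|\le K/4$, (17) is $O(K^2)$, by (16), Lemma 3 and the bound on $\|D_K\|_\infty$. For $|x|>K/4$, it is $o(1)$, because of the Gaussian factor. Thus, $\|P_sG\|_\infty\le n^{o(1)}$.

Third, let $|x|\le T=\sqrt{2b\ell}$. On $\{|z-x|\le1\}$, the likelihood ratio of $\omega_x$ to $\omega_0$ is at most $e^{x^2/2+|x|}\le n^{b+o(1)}$. By the Cauchy–Schwarz inequality and (15),

$$-D_K(x)\le CE_x\big[|D|\,1\{D<0,\ |z-x|\le1\}\big]\le\big\{n^{v+b+o(1)}\Pr{}_0(D<0,\ |z|\le T+1)\big\}^{1/2}.$$

Under (S$_a$), the last probability is $O(n^{-M})$ for every $M$. Indeed, for any $b'\in(b,a)$, the event $|z|\le T+1$ implies $F_{\emptyset,j}=nz^2/S_j\le2b'\ell$, except with exponentially small probability. Under (W$_a$), the probability is at most $n^{-a+o(1)}$, and $v+b<a$. In both cases the right side tends to zero, so $G\ge-1$ on $[-T,T]$.

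Now take any $r'>r$, and let $x_n=\sqrt{2r'\ell}$. By (15) and (16), $P_1D_K(x)\le(2r+o(1))\ell-x^2$ on $[-K/2,K/2]$. Using (17) with $m=2$ and $P_{2c_2}=P_{2c_2-1}P_1$, we obtain

$$P_2G(x_n)\le(2r-2r'+o(1))\ell\to-\infty .$$

Lemma 2 therefore forces $\sqrt{r'}\ge\sqrt b-\sqrt{2sv}/\pi$. Let $r'\downarrow r$ and $s\downarrow\delta$, and let $b$ increase to its upper limit. This gives

$$\sqrt r\ge\sqrt a-\frac{\sqrt{2\delta v}}\pi\ \text{ under (S}_a\text{)},\qquad \sqrt r\ge\sqrt{a-v}-\frac{\sqrt{2\delta v}}\pi\ \text{ under (W}_a\text{)}.$$

The first inequality completes the proof of Theorem 1. With $\delta=0$, the second gives $\bar r_0\ge a-v$.

[The bound $(a-v)/2$]. Let $\theta=x_n$. By (15), $E_\theta D\le-1$. The identity $\phi_1(z-\theta)=e^{\theta^2/2}\{\phi_1(z)\phi_1(z-2\theta)\}^{1/2}$ and the Cauchy–Schwarz inequality give

$$1\le E_\theta[|D|\,1\{D<0\}]\le e^{\theta^2/2}\{E_{2\theta}D^2\cdot\Pr{}_0(D<0)\}^{1/2}\le n^{r'+(v-a)/2+o(1)}.$$

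Hence $r\ge(a-v)/2$, which completes the proof of Theorem 2. $\square$

## References

Akaike, H. (1974). A new look at the statistical model identification. *IEEE Trans. Automat. Control* **19**, 716–723.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Derumigny, A. and Schmidt-Hieber, J. (2023). On lower bounds for the bias-variance trade-off. *Ann. Statist.* **51**. arXiv:2006.00278.

Dym, H. and McKean, H. P. (1976). *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press.

George, E. I., Liang, F. and Xu, X. (2006). Improved minimax predictive densities under Kullback–Leibler loss. *Ann. Statist.* **34**, 78–91.

Hurvich, C. M. and Tsai, C.-L. (1989). Regression and time series model selection in small samples. *Biometrika* **76**, 297–307.

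Kawakubo, Y., Kubokawa, T. and Srivastava, M. S. (2015). A variant of AIC based on the Bayesian marginal likelihood. arXiv:1503.07102.

Komaki, F. (2001). A shrinkage predictive distribution for multivariate normal observables. *Biometrika* **88**, 859–864.

Leng, C. (2007). The residual information criterion, corrected. arXiv:0711.1918.

Martin, R., Mess, R. and Walker, S. G. (2017). Empirical Bayes posterior concentration in sparse high-dimensional linear models. *Bernoulli* **23**. arXiv:1406.7718.

Nishii, R. (1984). Asymptotic properties of criteria for selection of variables in multiple regression. *Ann. Statist.* **12**, 758–765.

Ray, S. and Lindsay, B. G. (2008). Model selection in high dimensions: a quadratic-risk-based approach. *J. Roy. Statist. Soc. B* **70**. arXiv:math/0611544.

Schwarz, G. (1978). Estimating the dimension of a model. *Ann. Statist.* **6**, 461–464.

Shao, J. (1993). Linear model selection by cross-validation. *J. Amer. Statist. Assoc.* **88**, 486–494.

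Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9**, 1135–1151.

Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. *Comm. Statist. Theory Methods* **7**, 13–26.

van der Pas, S. and Grünwald, P. (2018). Almost the best of three worlds: risk, consistency and optional stopping for the switch criterion in nested model selection. *Statist. Sinica* **28**. arXiv:1408.5724.

Watson, G. N. (1944). *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge University Press.

Wiener, N. (1949). *Extrapolation, Interpolation, and Smoothing of Stationary Time Series*. MIT Press.

Yang, Y. (2005). Can the strengths of AIC and BIC be shared? A conflict between model identification and regression estimation. *Biometrika* **92**, 937–950.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*, 233–243. North-Holland.
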